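# A short proof of the oracle inequality for multiplicative deconvolution with unknown error distribution

Claude

*Autonomous unpublished manuscript*

A positive random variable $X$ is observed through $Y=X\cdot U$, and the law of the independent error $U$ is accessible only through a second sample. Brenner Miguel, Johannes and Siebel established an oracle-type inequality for a fully data-driven spectral cut-off estimator in this model. We give a short proof for the same estimator, with the same penalty and the same moment assumptions. It uses no Talagrand inequality, no bracketing entropy and no truncation of the observations. Both samples are handled by one elementary tail bound for real martingales. The proof also reduces the logarithmic loss in the size of the second sample. One weight in a remainder of order $n^{-1}$ is misprinted in the original statement, and we show by an example that it has to be corrected.

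## 1 Introduction

Let $X$ and $U$ be independent, strictly positive random variables with unknown densities. The data consist of $n$ independent copies of $Y=X\cdot U$ and, independently of these, $m$ independent copies of $U$. The task is to estimate the density or the survival function of $X$.

For a known error density, Mellin transform methods are developed by Belomestny and Goldenshluger [2020] and Brenner Miguel, Comte and Johannes [2021]. For additive errors with unknown law, Neumann [1997] introduces a thresholded estimator. Comte and Lacour [2011], Johannes and Schwarz [2013] and Kappus and Mabon [2014] select the cut-off of such estimators by penalisation in the spirit of Barron, Birgé and Massart [1999]. Duval and Kappus [2018] give an elementary analysis of a different selection rule, with a logarithmic loss. The multiplicative model with unknown error law is treated by Brenner Miguel, Johannes and Siebel [2023], cited below as [BJS], and for linear functionals by Johannes and Siebel [2026].

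Our subject is the main result of [BJS], Theorem 4.6, of which we know no proof other than the original one. Two things have to be shown. First, the penalty must dominate the stochastic error. [BJS] truncate the observations and apply Talagrand's inequality. Second, the random penalty must be comparable with its deterministic counterpart. Here [BJS] adapt the bracketing argument of Neumann and Reiß [2009], truncate again and apply a second form of Talagrand's inequality.

For the first step we use only the concavity of the square root to bound the norm of the stochastic error, path by path, in terms of a single real martingale. The tail bound of Bercu and Touati [2008] applies to it without truncation. The idea of combining a pathwise inequality with a self-normalised tail bound is taken from Rakhlin and Sridharan [2015]. What matters here is that the martingale has small conditional variance, by the Plancherel estimate already used in [BJS]. For the second step we apply the same tail bound on nested grids of the real line, which is Kolmogorov's chaining. We then compare the two penalties in expectation, as Kappus and Mabon [2014] do for an estimator with a larger threshold. No exceptional event therefore enters the model selection argument. The only inequality we quote beyond elementary ones is Burkholder's moment inequality.

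Section 2 contains the assumptions and the two tools, and Section 3 the estimator. In Section 4 we derive the main result and compare it with the printed statement. The auxiliary results are proved in the Appendix.

## 2 Model assumptions and background

### The (empirical) Mellin transform

We write $[\![a]\!]:=[1,a]\cap\mathbb N$, $I_k:=[-k,k]$ and $a_+:=a\vee0$. The letter $\mathfrak C$ stands for universal constants, not always the same. Fix $c\in\mathbb R$ and set $g_t(y):=y^{c-1+\iota2\pi t}$. The Mellin transform of the density of $Z\in\{X,U,Y\}$ is $\mathrm M_Z(t):=\mathbb E[g_t(Z)]$, and independence gives $\mathrm M_Y=\mathrm M_X\mathrm M_U$. The empirical versions are

$$\widehat{\mathrm M}_Y(t):=\frac1n\sum_{i\in[\![n]\!]}g_t(Y_i),\qquad \widehat{\mathrm M}_U(t):=\frac1m\sum_{i\in[\![m]\!]}g_t(U_i).$$

Let $\mathrm v:\mathbb R\to[0,\infty)$ be measurable and locally bounded. We set $\|h\|_{\mathrm v}^2:=\int|h|^2\mathrm v$ and $\mathrm v_U:=|\mathrm M_U|^{-2}\mathrm v$, and estimate $\mathrm M_X$ under the loss $\|\cdot\|_{\mathrm v}^2$. By Plancherel's identity, $\mathrm v=1$ corresponds to estimating the density of $X$. For $c>1$, the weight $\mathrm v(t)=((c-1)^2+4\pi^2t^2)^{-1}$ corresponds to its survival function. We need only the following part of Assumption B.II of [BJS].

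**Assumption A.** We have $\mathrm M_U\ne0$ a.e. and $\|\mathrm M_X\|_{\mathrm v}<\infty$. Let $f^Y$ be the density of $Y$ and $A_Y:=\operatorname{ess\,sup}_{y>0}y^{2c-1}f^Y(y)$. There are $\gamma>0$ and $\eta_Y,\eta_U,\eta_X\ge1$ such that

- i) $A_Y\le\eta_Y$ and $\mathbb E[Y^{16(c-1)}]\le\eta_Y$,
- ii) $\mathbb E[U^{7(c-1)}]\le\eta_U^7$ and $\mathbb E[U^{2(c-1)}|\log U|^\gamma]\le\eta_U$,
- iii) $\mathbb E[X^{2(c-1)}]\le\eta_X$.

We set $\sigma_Y^2:=1+\mathbb E[Y^{2(c-1)}]$, $a_Y:=6A_Y/\sigma_Y^2$ and $k_Y:=1\vee3a_Y^2$.

Assumption A is in force throughout. It implies $|\mathrm M_U|\le\eta_U$, $|\mathrm M_X|^2\le\eta_X$ and $\sigma_Y^2\le2(\eta_Y\wedge\eta_X\eta_U^2)$.

### Martingale inequalities

Given a filtration $(\mathcal F_i)$, write $\mathbb E_i:=\mathbb E[\,\cdot\mid\mathcal F_i]$. Burkholder's inequality states that $\mathbb E|\sum D_i|^p\le C_p\,\mathbb E(\sum D_i^2)^{p/2}$ for real martingale differences $D_i$ and $1<p<\infty$ (Hall and Heyde [1980], Theorem 2.10). Together with Jensen's inequality it gives, for adapted real or complex variables $\Xi_i$ and $p\in\{3,4,8,16\}$,

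$$\mathbb E\Big|\frac1n\sum_{i\in[\![n]\!]}(\Xi_i-\mathbb E_{i-1}\Xi_i)\Big|^p\le\mathfrak C\,n^{-p/2}\max_{i\in[\![n]\!]}\mathbb E|\Xi_i|^p.\tag{2.1}$$

The next lemma is the one-sided form of Theorem 2.1 in Bercu and Touati [2008].

**Lemma 2.1 (Tail bound).** *For square integrable real martingale differences $D_1,\dots,D_n$ and $x,y>0$,*

$$\mathbb P\Big(\sum D_i\ge x,\ \sum\big(D_i^2+\mathbb E_{i-1}D_i^2\big)\le y\Big)\le e^{-x^2/(2y)}.$$

**Lemma 2.2 (Pathwise inequality).** *Let $\zeta_1,\dots,\zeta_n$ belong to a real Hilbert space and let $r>0$. Set $S_i:=\sum_{j\le i}\zeta_j$, $S_0:=0$ and $u_i:=S_i/(r^2+\|S_i\|^2)^{1/2}$. Then $\|u_i\|\le1$ and*

$$\|S_n\|\le r+\frac1{2r}\sum_{i\in[\![n]\!]}\|\zeta_i\|^2+\sum_{i\in[\![n]\!]}\langle u_{i-1},\zeta_i\rangle.$$

Both lemmas are proved in Section 5.

## 3 Estimation strategy for unknown error density

Let $\mathfrak M:=\{t:(m\wedge n)|\widehat{\mathrm M}_U(t)|^2\ge1\}$. Put $G:=1/\widehat{\mathrm M}_U$ on $\mathfrak M$ and $G:=0$ elsewhere, so that $|G|^2\le m\wedge n$. The estimators of [BJS] and their random weight are

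$$\widehat{\mathrm M}_X:=\widehat{\mathrm M}_YG,\qquad\widehat{\mathrm M}_X^k:=\mathbf 1_{I_k}\widehat{\mathrm M}_X,\qquad\widehat{\mathrm v}:=|G|^2\mathrm v.$$

The identity

$$\widehat{\mathrm M}_X-\mathrm M_X=(\widehat{\mathrm M}_Y-\mathrm M_Y)G+\mathrm M_X(\mathrm M_UG-1)\tag{3.1}$$

leads to three sources of error: the bias, the noise of the first sample and the noise of the second. They are measured by

$$b_k:=\|\mathbf 1_{I_k^C}\mathrm M_X\|_{\mathrm v}^2,\qquad N_k:=\|\mathbf 1_{I_k}(\widehat{\mathrm M}_Y-\mathrm M_Y)G\|_{\mathrm v}^2,\qquad\mathcal E:=\|\mathrm M_X(\mathrm M_UG-1)\|_{\mathrm v}^2.$$

For a weight $\mathrm w$ and $k\ge1$ define

$$\Delta_k^{\mathrm w}:=\operatorname*{ess\,sup}_{I_k}\mathrm w,\qquad\delta_k^{\mathrm w}:=\frac{\log(\Delta_k^{\mathrm w}\vee(k+2))}{\log(k+2)},\qquad\Pi_k^{\mathrm w}:=\Delta_k^{\mathrm w}\delta_k^{\mathrm w}\,k\,n^{-1}.$$

Then $\delta_k^{\mathrm w}\ge1$ and $\Delta_k^{\mathrm w}\le(k+2)^{\delta_k^{\mathrm w}}$. Moreover, $\Pi_k^{\mathrm w}$ is nondecreasing in $k$, because $k/\log(k+2)$ is. Finally, set

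$$k_n:=\max\{k\in[\![n]\!]:k\Delta_k^{\mathrm v}\le n\Delta_1^{\mathrm v}\},$$

$$\mathcal O_n:=\min_{k\in[\![k_n]\!]}\{b_k+\Pi_k^{\mathrm v_U}\},\qquad\Lambda_m:=\big\|\mathrm M_X(1\vee m|\mathrm M_U|^2)^{-1/2}\big\|_{\mathrm v}^2.$$

The following bounds go back to Neumann [1997] and appear in similar form in [BJS]. We prove them in Section 6.

**Lemma 3.1 (Moment bounds).** *For every $k\in\mathbb N$,*

$$\mathbb E[N_k]\le8\eta_U^2\sigma_Y^2\,k\Delta_k^{\mathrm v_U}n^{-1},\qquad\mathbb E[\mathcal E]\le\mathfrak C\eta_U^4(\Lambda_m+\eta_X\mathcal O_n).$$

## 4 Data driven estimation

With $\widehat\sigma_Y^2:=1+n^{-1}\sum_{i\in[\![n]\!]}Y_i^{2(c-1)}$, the selection rule of [BJS] is

$$\hat k\in\operatorname*{arg\,min}_{k\in[\![k_n]\!]}\big\{-\|\widehat{\mathrm M}_X^k\|_{\mathrm v}^2+P_k\big\},\qquad P_k:=48\,\widehat\sigma_Y^2\,\Pi_k^{\widehat{\mathrm v}}.\tag{4.1}$$

Any larger numerical constant may replace $48$. We measure the excess of the noise over the penalty by

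$$R:=\max_{k\in[\![k_n]\!]}(N_k-P_k/3)_+.$$

The main result rests on three statements, proved in Section 7. The first is deterministic.

**Lemma 4.1 (Error bound).** *For every $k\in[\![k_n]\!]$,*

$$\|\widehat{\mathrm M}_X^{\hat k}-\mathrm M_X\|_{\mathrm v}^2\le9b_k+4P_k+6R+10\mathcal E.$$

*The left-hand side is also at most $b_0+2N_{k_n}+2\mathcal E$.*

The second shows that the penalty is large enough.

**Proposition 4.2 (Concentration inequality).** *We have*

$$\mathbb E[R]\le\mathbb E[N_{\lfloor k_Y\rfloor}]+\mathfrak C\eta_Y(1\vee\Delta_1^{\mathrm v})n^{-1}\le\mathfrak C\eta_Y\big(1\vee\eta_U^2k_Y\Delta_{k_Y}^{\mathrm v_U}\big)n^{-1}.$$

The third shows that it is not too large. With the convention $\sup\emptyset:=0$, set

$$\tau:=16000\,\eta_U^3\lceil30/\gamma\rceil^{1/2},\qquad k_m^*:=\sup\big\{k\in\mathbb N:\ m|\mathrm M_U(t)|^2\ge\tau^2\log(e+|t|)\ \text{ for all }t\in I_k\big\}.$$

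**Proposition 4.3 (Expected penalty).** *For every $k\in[\![k_m^*]\!]$ we have $\mathbb E[\Pi_k^{\widehat{\mathrm v}}]\le\mathfrak C\,\Pi_k^{\mathrm v_U}$.*

In place of $k_m^*$, [BJS] fix $\rho>0$, assume $\inf_{I_1}|\mathrm M_U|>0$ and use

$$\begin{aligned}
\tau_m&:=2\eta_U\mathfrak C_{\rm tal}^{-1/2}(\log m)^{1/2}+2\mathfrak C(\eta_U,\rho),\\
k_m&:=\sup\Big\{k\in\mathbb N:\inf_{t\in I_k}(\log(e+|t|))^{-1/2-\rho}|\mathrm M_U(t)|\ge6\tau_mm^{-1/2}\Big\},\\
m_\circ&:=\min\{m\ge3:\ k_m\ge1,\ \mathfrak C_{\rm tal}\eta_U^2m\ge\log m\}.
\end{aligned}$$

Their constant $\mathfrak C_{\rm tal}$ comes from Talagrand's inequality, and for us it may be any positive number. Their constant $\mathfrak C(\eta_U,\rho)$ is an unspecified upper bound in a maximal inequality, which also depends on the fixed exponent $\gamma$. Any larger number serves equally well there, and we take $\mathfrak C(\eta_U,\rho)\ge\tau/12$.

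**Theorem 4.4 (Main result).** *Under Assumption A, for all $n,m\in\mathbb N$,*

$$\begin{aligned}
\mathbb E\big[\|\widehat{\mathrm M}_X^{\hat k}-\mathrm M_X\|_{\mathrm v}^2\big]\le{}&\mathfrak C(\eta_U^4\eta_X+\sigma_Y^2)\,\mathcal O_n+\mathfrak C\eta_U^4\Lambda_m+\mathfrak C\eta_Y\big(1\vee\eta_U^2k_Y\Delta_{k_Y}^{\mathrm v_U}\big)n^{-1}\\
&+9b_{k_m^*}+4\sigma_Y^2\Delta_1^{\mathrm v}\,m\,\mathbf 1_{\{k_m^*=0\}}.
\end{aligned}\tag{4.2}$$

*In particular, with $k_m$ and $m_\circ$ as above,*

$$\begin{aligned}
\mathbb E\big[\|\widehat{\mathrm M}_X^{\hat k}-\mathrm M_X\|_{\mathrm v}^2\big]\le{}&\mathfrak C(\eta_U^4\eta_X+\sigma_Y^2)\,\mathcal O_n+\mathfrak C\eta_U^4\Lambda_m+\mathfrak C\eta_Y\big(1\vee\eta_U^2k_Y\Delta_{k_Y}^{\mathrm v_U}\big)n^{-1}\\
&+15b_{k_m}+\mathfrak C(\sigma_Y^2\Delta_1^{\mathrm v}+\eta_X)(m_\circ^2\vee\eta_U)\,m^{-1}.
\end{aligned}\tag{4.3}$$

*Proof of Theorem 4.4.* Suppose first that $k_m^*\ge1$. Let $k_\circ$ attain the minimum $\mathcal O_n$ and put $k:=k_\circ\wedge k_m^*$. Then $b_k\le\mathcal O_n+b_{k_m^*}$. The independence of the samples and Proposition 4.3 give

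$$\mathbb E[P_k]=48\sigma_Y^2\,\mathbb E[\Pi_k^{\widehat{\mathrm v}}]\le\mathfrak C\sigma_Y^2\Pi_{k_\circ}^{\mathrm v_U}\le\mathfrak C\sigma_Y^2\mathcal O_n.$$

Now (4.2) follows from Lemma 4.1, Proposition 4.2 and Lemma 3.1.

If $k_m^*=0$, we use the second bound of Lemma 4.1. Since $\widehat{\mathrm v}\le m\mathrm v$, we have $\mathbb E[N_{k_n}]\le2k_n\Delta_{k_n}^{\mathrm v}m\sigma_Y^2/n\le2\sigma_Y^2\Delta_1^{\mathrm v}m$, and Lemma 3.1 again gives (4.2).

Finally, $6\tau_m\ge\tau$ implies $k_m\le k_m^*$, and hence $b_{k_m^*}\le b_{k_m}$. As $k_m^*$ is nondecreasing in $m$, the case $k_m^*=0$ occurs only for $m<m_\circ$, where $m\le m_\circ^2/m$. This gives (4.3). $\square$

**Remark 4.5.** Inequality (4.3) is Theorem 4.6 of [BJS] with one correction: the third summand is printed there with $\Delta_{k_Y}^{\mathrm v}$ in place of $\Delta_{k_Y}^{\mathrm v_U}$. The original argument also leads to $\mathrm v_U$. The subscript is lost where their Lemma 7.1 is quoted in the proof of their Proposition 4.2, and it is present in their Proposition 2.2 for a known error density.

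The printed form does hold whenever $\mathcal O_n$ is attained at some $k_\circ\ge\lfloor k_Y\rfloor$. Lemma 3.1 then gives $\mathbb E[N_{\lfloor k_Y\rfloor}]\le16\eta_U^4\eta_X\mathcal O_n$, and the first inequality of Proposition 4.2 suffices. In general it fails, by Proposition 4.6 below.

For $m\le m_\circ$, [BJS] also allow $k_m$ to be chosen arbitrarily. Their proof uses $\eta_X\ge\|\mathrm M_X\|_{\mathrm v}^2$ at this point, although the square is missing in their assumption. Under that condition (4.2) covers this convention too, since $b_{k_m^*}\le\eta_X\le\eta_Xm_\circ^2/m$.

**Proposition 4.6 (Necessity of the correction).** *No universal constant $\mathfrak C$ makes (4.3) true with $\Delta_{k_Y}^{\mathrm v}$ in place of $\Delta_{k_Y}^{\mathrm v_U}$, even for $c=1$, $\mathrm v=1$ and under all assumptions of [BJS].*

The bound (4.2) is sharper than (4.3) because $\tau$ does not grow with $m$ and $\rho$ has disappeared. For instance, suppose that $|\mathrm M_U(t)|\asymp(1+|t|)^{-\beta}$ and $b_k\asymp k^{-2s}$ with $\beta,s>0$. Then $b_{k_m^*}\asymp(\log m/m)^{s/\beta}$, whereas $b_{k_m}\asymp((\log m)^{2+2\rho}/m)^{s/\beta}$.

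# Appendix

## 5 Proofs of Section 2

*Proof of Lemma 2.1.* For real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$. Indeed, $\log(1+z+z^2/2)-z+z^2/2$ vanishes at $0$, and its derivative $z(2+z+z^2)/(2+2z+z^2)$ has the sign of $z$. Hence, for $\lambda>0$,

$$\mathbb E_{i-1}\exp\big(\lambda D_i-\tfrac{\lambda^2}2D_i^2\big)\le1+\tfrac{\lambda^2}2\mathbb E_{i-1}D_i^2\le\exp\big(\tfrac{\lambda^2}2\mathbb E_{i-1}D_i^2\big).$$

By iteration, $\exp\big(\lambda\sum D_i-\frac{\lambda^2}2\sum(D_i^2+\mathbb E_{i-1}D_i^2)\big)$ has expectation at most one. Markov's inequality with $\lambda=x/y$ gives the claim. $\square$

*Proof of Lemma 2.2.* Let $\psi_i:=(r^2+\|S_i\|^2)^{1/2}\ge r$. By the concavity of the square root,

$$\psi_i-\psi_{i-1}\le\frac{\psi_i^2-\psi_{i-1}^2}{2\psi_{i-1}}=\frac{2\langle S_{i-1},\zeta_i\rangle+\|\zeta_i\|^2}{2\psi_{i-1}}\le\langle u_{i-1},\zeta_i\rangle+\frac{\|\zeta_i\|^2}{2r}.$$

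Sum over $i$ and use $\psi_0=r$ and $\psi_n\ge\|S_n\|$. $\square$

## 6 Proofs of Section 3

*Proof of Lemma 3.1.* Fix $t$ and omit it from the notation. Put $s:=(m\wedge n)^{1/2}$ and $Z:=\sqrt m\,|\widehat{\mathrm M}_U-\mathrm M_U|$. Then $\mathbb E[Z^2]\le\eta_U^2$, and $\mathbb E[Z^4]\le\mathfrak C\eta_U^4$ by (2.1).

From $|\widehat{\mathrm M}_UG|\le1$ and $|G|\le\sqrt m$ we get $|\mathrm M_UG|\le1+Z$, so $\mathbb E[\widehat{\mathrm v}]\le4\eta_U^2\mathrm v_U$. Since $\mathbb E|\widehat{\mathrm M}_Y-\mathrm M_Y|^2\le\sigma_Y^2/n$, the first claim follows from the independence of the samples.

On $\mathfrak M$, the quantity $|\mathrm M_UG-1|=|\mathrm M_U-\widehat{\mathrm M}_U||G|$ is at most $Z$, and its product with $s|\mathrm M_U|$ is at most $Z(1+Z)$. Off $\mathfrak M$ it equals one, and $s|\mathrm M_U|\le1+Z$. In both cases

$$(1\vee s|\mathrm M_U|)\,|\mathrm M_UG-1|\le(1+Z)^2.$$

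Squaring and integrating gives $\mathbb E[\mathcal E]\le\mathfrak C\eta_U^4\Lambda_{m\wedge n}\le\mathfrak C\eta_U^4(\Lambda_m+\Lambda_n)$. Finally, splitting the integral at $|t|=k$ shows $\Lambda_n\le b_k+2\eta_Xk\Delta_k^{\mathrm v_U}/n$ for every $k$. Hence $\Lambda_n\le2\eta_X\mathcal O_n$. $\square$

## 7 Proofs of Section 4

*Proof of Lemma 4.1.* Write $\mathcal L:=\|\widehat{\mathrm M}_X^{\hat k}-\mathrm M_X\|_{\mathrm v}^2$. By (3.1),

$$\mathcal L\le b_{\hat k}+2N_{\hat k}+2\mathcal E,\tag{7.1}$$

which gives the second claim.

If $\hat k\ge k$, let $J:=I_{\hat k}\setminus I_k$. The definition of $R$, (4.1) and (3.1) give in turn

$$3N_{\hat k}-3R\le P_{\hat k}\le P_k+\|\mathbf 1_J\widehat{\mathrm M}_X\|_{\mathrm v}^2\le P_k+2N_{\hat k}+4b_k+4\mathcal E.$$

Thus $N_{\hat k}\le P_k+3R+4b_k+4\mathcal E$, and we insert this in (7.1).

If $\hat k<k$, let $J:=I_k\setminus I_{\hat k}$. Now (4.1) gives $\|\mathbf 1_J\widehat{\mathrm M}_X\|_{\mathrm v}^2\le P_k$, so $\|\mathbf 1_J\mathrm M_X\|_{\mathrm v}^2\le2P_k+2\|\mathbf 1_J(\widehat{\mathrm M}_X-\mathrm M_X)\|_{\mathrm v}^2$. Therefore

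$$\mathcal L\le b_k+2P_k+2\|\mathbf 1_{I_k}(\widehat{\mathrm M}_X-\mathrm M_X)\|_{\mathrm v}^2\le b_k+2P_k+4N_k+4\mathcal E,$$

and we conclude with $N_k\le R+P_k/3$. $\square$

*Proof of Proposition 4.2.* The second inequality follows from Lemma 3.1, $\sigma_Y^2\le2\eta_Y$ and $\mathrm v\le\eta_U^2\mathrm v_U$. For the first, the monotonicity of $N_k$ gives

$$R\le N_{\lfloor k_Y\rfloor}+\sum_{k_Y<k\le k_n}(N_k-P_k/3)_+.$$

As $k_n\le n$, it suffices to show for each integer $k\in(k_Y,k_n]$ that

$$\mathbb E\big[(N_k-P_k/3)_+\big]\le2\sigma_Y^2k^{-4/3}n^{-1}+\mathfrak C\eta_Y\Delta_1^{\mathrm v}n^{-2}.\tag{7.2}$$

Fix such a $k$ and put $\ell:=\log(k+2)$ and $r:=\sigma_Y\sqrt{nk}$.

*The martingale.* Regard the complex space $\mathbb L^2(I_k)$ as a real Hilbert space with $\langle a,b\rangle:=\operatorname{Re}\int_{I_k}a\bar b$. Apply Lemma 2.2 to $\zeta_i(t):=g_t(Y_i)-\mathrm M_Y(t)$, for which $S_n=n(\widehat{\mathrm M}_Y-\mathrm M_Y)$. The variables $D_i:=\langle u_{i-1},\zeta_i\rangle$ are martingale differences for $\mathcal F_i:=\sigma(Y_1,\dots,Y_i)$. Let $T:=\sum D_i$.

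For a fixed $u$ with $\|u\|\le1$, the substitution $y=e^x$ and Plancherel's identity give

$$\mathbb E\langle u,\zeta_1\rangle^2\le\mathbb E\Big|\int_{I_k}g_t(Y)\overline{u(t)}\,dt\Big|^2\le A_Y\int_{\mathbb R}\Big|\int_{I_k}e^{\iota2\pi tx}\overline{u(t)}\,dt\Big|^2dx\le A_Y.$$

From $k>3a_Y^2$ we get $A_Y\le\sigma_Y^2\sqrt k/10$, and from $k\ge2$ we get $\ell\le\sqrt k$. Hence

$$\sum\mathbb E_{i-1}D_i^2\le nA_Y\le r^2/(10\ell).\tag{7.3}$$

Consider the event

$$\Omega_k:=\Big\{\sum\|\zeta_i\|^2\le2r^2,\quad\sum D_i^2\le r^2/(5\ell),\quad\widehat\sigma_Y^2\ge\tfrac34\sigma_Y^2\Big\}.$$

*On $\Omega_k$.* Lemma 2.2 gives $\|S_n\|\le2r+T$. Abbreviate $\Delta:=\Delta_k^{\widehat{\mathrm v}}$ and $\delta:=\delta_k^{\widehat{\mathrm v}}$. Then $N_k\le\Delta n^{-2}(8r^2+2T_+^2)$ and $P_k/3\ge12\Delta\delta r^2n^{-2}$. Since $\delta\ge1$,

$$(N_k-P_k/3)_+\le2\Delta r^2n^{-2}\,(T_+^2/r^2-2\delta)_+.$$

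By Lemma 2.1 with $y=3r^2/(10\ell)$, we have $\mathbb P(T\ge r\sqrt x,\ \Omega_k)\le e^{-5\ell x/3}$. Now $\Delta$ and $\delta$ depend only on the second sample, while $T$ and $\Omega_k$ depend only on the first. Using $\Delta\le e^{\ell\delta}$, we obtain

$$\mathbb E\big[(N_k-P_k/3)_+\mathbf 1_{\Omega_k}\,\big|\,U_1,\dots,U_m\big]\le\frac{2r^2}{n^2}\,e^{\ell\delta}\int_{2\delta}^\infty e^{-5\ell x/3}\,dx\le\frac{2\sigma_Y^2k}{n}\,e^{-7\ell\delta/3}.$$

This is at most the first summand in (7.2).

*Off $\Omega_k$.* The three sequences $\|\zeta_i\|^2/(2k)$, $D_i^2/(2k)$ and $Y_i^{2(c-1)}$ are bounded by $(Y_i^{c-1}+\mathbb E[Y^{c-1}])^2$, so their eighth moments are at most $2^{16}\eta_Y$. Recall (7.3) and note that $\mathbb E\|\zeta_i\|^2/(2k)\le\sigma_Y^2-1$. Off $\Omega_k$, the average of one of the three sequences thus differs from the average of its conditional means by at least $1/(20\ell)$. Markov's inequality and (2.1) with $p=8$ give

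$$\mathbb P(\Omega_k^C)\le\mathfrak C\eta_Y\ell^8n^{-4}.$$

By $\widehat{\mathrm v}\le n\mathrm v$, Hölder's inequality and (2.1) with $p=16$,

$$\mathbb E[N_k\mathbf 1_{\Omega_k^C}]\le2nk\Delta_k^{\mathrm v}\,\sup_t\big(\mathbb E|\widehat{\mathrm M}_Y(t)-\mathrm M_Y(t)|^{16}\big)^{1/8}\,\mathbb P(\Omega_k^C)^{7/8}\le\mathfrak C\eta_Y\,k\Delta_k^{\mathrm v}\,\ell^7n^{-7/2}.$$

Since $k\Delta_k^{\mathrm v}\le n\Delta_1^{\mathrm v}$ and $\ell^7\le\mathfrak C\sqrt n$, this is at most the second summand in (7.2). $\square$

*Proof of Proposition 4.3.* We show that $\widehat{\mathrm v}\le Q^2\mathrm v_U$ on $I_{k_m^*}$ for a random variable $Q\ge1$ with $\mathbb E[Q^3]\le\mathfrak C$. This suffices, because then, for $k\in[\![k_m^*]\!]$,

$$\delta_k^{\widehat{\mathrm v}}\le\delta_k^{\mathrm v_U}+2\log Q\le2Q\,\delta_k^{\mathrm v_U},\qquad\text{so that}\qquad\Pi_k^{\widehat{\mathrm v}}\le2Q^3\,\Pi_k^{\mathrm v_U}.$$

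*An envelope.* Put $d:=\lceil30/\gamma\rceil$ and $L:=1000\eta_U^3$, so that $\tau=16L\sqrt d$. Let $F(y):=4\pi y^{c-1}(1\vee|\log y|^{1/d})$. Then $|g_t|\le F$ and

$$|g_t(y)-g_s(y)|\le2\pi y^{c-1}\big(1\wedge|t-s||\log y|\big)\le\tfrac12F(y)\,|t-s|^{1/d}.\tag{7.4}$$

Hölder's inequality gives

$$\mathbb E[U^{6(c-1)}|\log U|^{\gamma/5}]\le\mathbb E[U^{7(c-1)}]^{4/5}\,\mathbb E[U^{2(c-1)}|\log U|^\gamma]^{1/5}\le\eta_U^6.$$

As $6/d\le\gamma/5$, it follows that $\mathbb E[F(U)^6]\le2(4\pi\eta_U)^6$, and hence $\mathbb E[F(U)^2]\le199\eta_U^2$. By Markov's inequality and (2.1) with $p=3$, the event $\Omega:=\{m^{-1}\sum F(U_i)^2\le200\eta_U^3\}$ satisfies

$$\mathbb P(\Omega^C)\le\mathfrak C\eta_U^{-3}m^{-3/2}.\tag{7.5}$$

Write $\nu(h):=m^{-1/2}\sum_{i\in[\![m]\!]}(h(U_i)-\mathbb E[h(U)])$. If $h$ is real and $|h|\le F$, the summands $D_i$ of $\nu(h)$ satisfy on $\Omega$

$$\sum(D_i^2+\mathbb E D_i^2)\le\frac2m\sum F(U_i)^2+3\,\mathbb E[F(U)^2]\le L.$$

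Applying Lemma 2.1 to $\pm\operatorname{Re}h$ and $\pm\operatorname{Im}h$, we get for complex $h$ with $|h|\le F$

$$\mathbb P(|\nu(h)|>x,\ \Omega)\le4e^{-x^2/(4L)}.\tag{7.6}$$

*Nested grids.* Let $q:=2^d$. For $l\in\mathbb Z$ and $j\ge1$ set

$$h_{0,l}:=g_l,\qquad h_{j,l}:=2^j\big(g_{lq^{-j}}-g_{\lfloor l/q\rfloor q^{1-j}}\big).$$

By (7.4) we have $|h_{j,l}|\le F$, and telescoping gives $g_t=\sum_{j\ge0}2^{-j}h_{j,\lfloor q^jt\rfloor}$. Put

$$z_{j,l}:=1+j+\log(1+|l|),\qquad W:=\sup_{j\ge0,\,l\in\mathbb Z}\big(|\nu(h_{j,l})|-2L\sqrt{z_{j,l}}\big)_+.$$

A union bound in (7.6) yields

$$\mathbb P(W>x,\ \Omega)\le4e^{-x^2/(4L)}\sum_{j,l}e^{-Lz_{j,l}}\le\mathfrak Ce^{-L}e^{-x^2/(4L)}.$$

Thus $\mathbb E[W^3\mathbf 1_\Omega]\le\mathfrak CL^{3/2}e^{-L}\le\mathfrak C$.

For $l=\lfloor q^jt\rfloor$ we have $1+|l|\le q^j(e+|t|)$, and so $z_{j,l}\le2d(1+j)\log(e+|t|)$. Since $\sum_{j\ge0}2^{-j}\sqrt{2(1+j)}\le4$, we obtain for all $t\in\mathbb R$

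$$\sqrt m\,|\widehat{\mathrm M}_U(t)-\mathrm M_U(t)|=|\nu(g_t)|\le\sum_{j\ge0}2^{-j}|\nu(h_{j,\lfloor q^jt\rfloor})|\le2W+\frac\tau2\sqrt{\log(e+|t|)}.$$

*The variable $Q$.* On $I_{k_m^*}$ the last summand is at most $\sqrt m\,|\mathrm M_U(t)|/2$. There we thus have $|\mathrm M_U|\le2|\widehat{\mathrm M}_U|+4W/\sqrt m$. Together with $|G|\le\sqrt m$ and $|\mathrm M_U|\le\eta_U$, this gives

$$|\mathrm M_UG|\le Q:=(2+4W)\wedge(\eta_U\sqrt m)\qquad\text{on }I_{k_m^*}.$$

Hence $\widehat{\mathrm v}\le Q^2\mathrm v_U$ on $I_{k_m^*}$, and by (7.5),

$$\mathbb E[Q^3]\le\mathbb E[(2+4W)^3\mathbf 1_\Omega]+\eta_U^3m^{3/2}\,\mathbb P(\Omega^C)\le\mathfrak C.\qquad\square$$

Theorem 4.4 is now fully proved. The remaining proof concerns only the misprint.

*Proof of Proposition 4.6.* Let $c=1$ and $\mathrm v=1$, so that $\sigma_Y^2=\widehat\sigma_Y^2=2$ and $k_n=n$. For $K\in\mathbb N$ and $\varepsilon\in(0,1/2]$ take

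$$\mathrm M_X(t)=\Big(1-\frac{|t|}K\Big)_+,\qquad\mathrm M_U(t)=(1-\varepsilon)\Big(1-\frac{|t|}{2K}\Big)_++\varepsilon e^{-|t|/K}.$$

Then $K\log X$ has the Fejér density $(\sin(\pi x)/(\pi x))^2$, and $K\log U$ follows a mixture of a rescaled Fejér law and a Cauchy law. These laws have bounded densities and do not depend on $K$. The assumptions of [BJS] hold with $\gamma=1/2$, $\eta_X=\eta_Y=K$ and a universal $\eta_U$, and we have $k_Y\le27K^2$.

Since $b_K=0$ and $\mathrm M_U\ge1/4$ on $I_K$, we have $\mathcal O_n\le\mathfrak CK/n$ for $n\ge K$. The terms of (4.3) that involve $m$ vanish as $m\to\infty$. With $\mathcal L$ as in (7.1), the printed inequality would therefore imply

$$\limsup_{m\to\infty}\ n\,\mathbb E[\mathcal L]\le\mathfrak CK^3\qquad\text{for all }n\ge K\text{ and }\varepsilon\in(0,1/2].\tag{7.7}$$

For a lower bound, put $\Delta:=\Delta_{3K}^{\mathrm v_U}=e^6\varepsilon^{-2}$ and $\delta:=\delta_{3K}^{\mathrm v_U}$. Suppose that $n>\Delta\ge3K+2$, so that $\delta=\log\Delta/\log(3K+2)$. As $\mathrm M_X$ vanishes off $I_K$, comparing $\hat k$ with $3K$ in (4.1) gives

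$$\mathcal L\ge\|\widehat{\mathrm M}_X^{\hat k}\|_{\mathrm v}^2-\|\widehat{\mathrm M}_X^K\|_{\mathrm v}^2\ge\int_{2K}^{3K}|\widehat{\mathrm M}_Y|^2\,\widehat{\mathrm v}-P_{3K}.$$

Empirical characteristic functions converge almost surely, uniformly on compact sets. Hence, as $m\to\infty$, we have $\widehat{\mathrm v}\to\mathrm v_U$ uniformly on $I_{3K}$ and $P_{3K}\to288K\Delta\delta/n$. On $[2K,3K]$ we have $\mathrm v_U\ge e^{-2}\Delta$. Set

$$T_n:=\frac{\sqrt n}K\operatorname{Re}\int_{2K}^{3K}\widehat{\mathrm M}_Y=\frac1{\sqrt n}\sum_{i\in[\![n]\!]}h(K\log Y_i),\qquad h(x):=\int_2^3\cos(2\pi tx)\,dt.$$

The Cauchy–Schwarz inequality and Fatou's lemma give

$$\liminf_{m\to\infty}\ n\,\mathbb E[\mathcal L]\ge K\Delta\,\mathbb E\big[(e^{-2}T_n^2-288\delta)_+\big]\ge K\Delta\,\mathbb P(T_n^2>289e^2\delta).$$

The summands of $T_n$ are bounded, and they are centred because $\mathrm M_Y=0$ on $[2K,3K]$. Their variance is at least half of its value at $\varepsilon=0$, which is a positive universal constant. By the central limit theorem and $\delta\ge1$, the limit of the last probability as $n\to\infty$ is at least $e^{-C_1\delta}$ for a universal $C_1$.

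Fix $K$ with $\log(3K+2)\ge2C_1$. Then $e^{-C_1\delta}\ge\Delta^{-1/2}$, and (7.7) would give $K\Delta^{1/2}\le\mathfrak CK^3$. This fails as $\varepsilon\to0$. $\square$

## References

A. Barron, L. Birgé and P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113, 301–413, 1999.

D. Belomestny and A. Goldenshluger. Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. Henri Poincaré Probab. Stat.* 56, 36–67, 2020.

B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18, 1848–1869, 2008.

S. Brenner Miguel, F. Comte and J. Johannes. Spectral cut-off regularisation for density estimation under multiplicative measurement errors. *Electron. J. Stat.* 15, 3551–3573, 2021.

[BJS] S. Brenner Miguel, J. Johannes and M. Siebel. Multiplicative deconvolution under unknown error distribution. arXiv:2308.08423, 2023. Published in *Electron. J. Stat.* 18, 4795–4850, 2024. Our numbering and comments refer to the arXiv text only.

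F. Comte and C. Lacour. Data-driven density estimation in the presence of additive noise with unknown distribution. *J. R. Stat. Soc. Ser. B* 73, 601–627, 2011.

C. Duval and J. Kappus. An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding. arXiv:1802.05104, 2018.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

J. Johannes and M. Schwarz. Adaptive circular deconvolution by model selection under unknown error distribution. *Bernoulli* 19, 1576–1611, 2013.

J. Johannes and M. Siebel. Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516, 2026.

J. Kappus and G. Mabon. Adaptive density estimation in deconvolution problems with unknown error distribution. *Electron. J. Stat.* 8, 2879–2904, 2014.

M. H. Neumann. On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Stat.* 7, 307–330, 1997.

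M. H. Neumann and M. Reiß. Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15, 223–248, 2009.

A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925, 2015.
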